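# How Gain Memory Limits the Local Convergence Rate of Attitude Observers on SO(3) for Vision and GPS Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constant factors, how much a finite memory can accelerate the vision and GPS attitude observer of Khosravian, Chin, Reid and Mahony. We consider deterministic observers that store an attitude estimate and one of $M$ modes. The mode is driven by the measurements only, and the correction vanishes and is differentiable at zero innovation. Measurements are noise-free. The direction of travel has excitation level $\beta$ over windows of $N\ge2$ samples and turns by at most $\omega$ per sample, where $20\sqrt\beta\le\omega\le\pi/2$. We prove that the best uniform local exponential rate has order $\beta/N$ for $M\le2$, and order $N^{-1}\log(1+M\beta/\omega^2)$ for $M\ge3$. A tuned constant gain is therefore optimal, up to a constant factor, among all such observers with one bit of memory. A third mode removes the dependence on $\beta$ when $\omega$ is of order $\sqrt\beta$.

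## I. Introduction

A vehicle carrying a camera and a GPS receiver measures its direction of travel in two frames. Each such pair fixes the attitude up to a rotation about that direction, and the remaining angle is revealed only as the vehicle turns. On a nearly straight road this information arrives slowly, so it matters how efficiently an observer uses it.

Gradient observers on SO(3) are attractive because they store nothing beyond the estimate [2], [3], [4]. Khosravian, Chin, Reid and Mahony [1] designed such an observer for vision and GPS fusion and proved an explicit local convergence rate under persistency of excitation. With excitation level $\beta$, window length $N$ and a suitable gain, their exponent is at least $\beta/(4N)$. They also suggested adapting the gain to the recent motion. Adaptation requires memory, which raises the question of how much speed a given amount of memory can buy.

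Existing results do not answer this question. Invariant Kalman filters [4] and observers with integral corrections [5] use past directions through real-valued auxiliary states. Recent designs weaken the sensing requirements [6], [7], but do not bound what other observers can achieve. Chitour, Mason and Prandi [8] found the order of the worst decay rate of persistently excited gradient flows in fixed dimension, and Yu and Diakonikolas [9] obtained tight bounds for the classical Kaczmarz method. Both results concern a specified algorithm. Lower bounds over memory-limited algorithms are known for statistical problems, notably high-dimensional regression [10], [11]. They count the storage of the estimate itself, whereas here the dimension is three and the estimate is stored exactly.

In this paper, we optimise over observers with $M$ measurement-driven modes whose correction vanishes and is differentiable at zero innovation. Their gains may be nonsymmetric, unbounded, time-varying and discontinuous in the measurements. For noise-free motions with a turn bound $\omega\in[20\sqrt\beta,\pi/2]$, we determine the best uniform local rate up to absolute constants. Two cases illustrate the result.

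- Under the assumptions of [1] alone, and for $\beta\le0.006$, the rate has order $N^{-1}\log(1+M\beta)$. Reaching the rate $1/N$ takes $\log_2(1/\beta)+O(1)$ bits.
- If $\omega=20\sqrt\beta$, the rate has order $\beta/N$ with two modes and order $1/N$ with three.

To the best of our knowledge, neither this trade-off nor the threshold at three modes was known.

Section II formulates the problem. Section III constructs the observers, and Section IV analyses their stability. Section V proves the main result (Theorem 2). Section VI treats level ground, and Section VII concludes the paper.

## II. Problem formulation

We use the model of [1]:
$$R_{k+1}=R_k\Delta_k,\qquad y_k=R_k^\top p_k. \tag{1}$$
Here $R_k\in\mathrm{SO}(3)$ is the unknown attitude. Visual odometry supplies the relative rotation $\Delta_k$ and the unit direction of travel $y_k$ in the camera frame. GPS supplies the same direction $p_k$ in the North-East-Down frame.

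For unit vectors, write $P_p=I-pp^\top$ and $d(p,q)=\arccos|p^\top q|$. The function $d$ is a metric when $p$ and $-p$ are identified. A ball of radius $\rho\le\pi/2$ covers the fraction $1-\cos\rho$ of all directions, and
$$4\rho^2/\pi^2\le1-\cos\rho\le\rho^2/2. \tag{2}$$
The upper bound on this fraction also holds for larger radii.

**Assumption 1** (Persistency of excitation). For an integer $N\ge2$, a constant $\beta>0$ and all $k\ge0$,
$$\frac1N\sum_{i=k}^{k+N-1}P_{p_i}\succeq\beta I. \tag{3}$$

**Assumption 2** (Turn bound). For all $k\ge0$, $d(p_k,p_{k+1})\le\omega$.

Assumption 1 is that of [1], with $N=T+1$. Assumption 2 is vacuous when $\omega=\pi/2$. A motion satisfying both is called *admissible*.

An *$M$-mode observer* is a recursion
$$\hat R_{k+1}=F_k(\hat R_k,m_k,z_k),\qquad m_{k+1}=G_k(m_k,z_k), \tag{4}$$
where $\hat R_k\in\mathrm{SO}(3)$, $z_k=(\Delta_k,p_k,y_k)$, $m_k\in\{1,\dots,M\}$ and $m_0=1$. We require that, whenever $\hat Ry=p$,
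$$F_k(\hat R,m,z)=\hat R\Delta,\quad\text{and }F_k(\cdot,m,z)\text{ is differentiable at }\hat R. \tag{5}$$
Thus an estimate that explains the measurement is simply propagated. No other regularity is imposed, and the design may depend on $\beta$, $N$ and $\omega$. The mode does not read the estimate, just as the covariance of the invariant Kalman filter in [4] does not.

Let $E_k=\hat R_kR_k^\top$. An observer *guarantees the rate* $\lambda$ if there are $\Gamma,\eta>0$ such that
$$\|I-E_k\|_F\le\Gamma e^{-\lambda k}\|I-E_0\|_F,\qquad k\ge0, \tag{6}$$
for every admissible motion and every initial estimate with $\|I-E_0\|_F\le\eta$. Our aim is to find $\Lambda_M$, the supremum of the rates guaranteed by $M$-mode observers.

## III. Observer design on SO(3)

We cover the directions by regions and give each region its own metric for measuring the error. The observer remembers only the colour of its region and recovers the region from the next GPS measurement. The switching rule uses the ideas of hysteresis [12] and multiple Lyapunov functions [13].

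An *atlas* is a finite family of charts $\sigma$. Each has a set of directions $U_\sigma$, a symmetric matrix $Q_\sigma\succ0$ and one of $M$ colours. The sets cover all directions, and the following conditions hold for some $\kappa\in(0,1)$ and $r,H>0$.

- **(C1)** Points of two distinct charts of the same colour are more than $2\omega$ apart.
- **(C2)** If $p\notin U_\sigma$ is within $\omega$ of a point of $U_\sigma$, then some chart $\sigma'$ satisfies $p\in U_{\sigma'}$ and $p^\top Q_{\sigma'}p\le\kappa\,p^\top Q_\sigma p$.
- **(C3)** For each $\sigma$ there is a unit vector $c$ with $Q_\sigma\succeq I+r^{-2}P_c$. Moreover, $p^\top Q_\sigma p\le H$ on $U_\sigma$.

At time $k$, let $\sigma_k$ be the chart of colour $m_k$ that has a point within $\omega$ of $p_k$. It is unique by (C1). If there is none, take a fixed choice of chart containing $p_k$.

If $p_k\in U_{\sigma_k}$, set $l_k=1/N$ and $\sigma_k^+=\sigma_k$. Otherwise *switch*: set $l_k=1$ and take for $\sigma_k^+$ a fixed choice of the chart in (C2). In both cases $m_{k+1}$ is the colour of $\sigma_k^+$. The estimate is updated by
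$$\hat R_{k+1}=\exp\Big(\big(L_k(\hat R_ky_k\times p_k)\big)_\times\Big)\hat R_k\Delta_k,\qquad
L_k=l_k\Big(I-\frac{p_kp_k^\top Q_{\sigma_k}}{p_k^\top Q_{\sigma_k}p_k}\Big), \tag{7}$$
where $a_\times b=a\times b$.

This is a time-invariant $M$-mode observer. Since $p_k\in U_{\sigma_k^+}$, Assumption 2 gives $\sigma_{k+1}=\sigma_k^+$. Taking $Q_\sigma=I$ and a constant $l_k=l$ in (7) recovers the scalar-gain observer of [1].

## IV. Stability analysis

We use the following inequality from the proof of [1, Theorem 1]. If $\epsilon_{i+1}=(I-lP_{p_i})\epsilon_i$ with $0<l<2$, and (3) holds on the window starting at $k$, then
$$|\epsilon_{k+N}|^2\le\Big(1-\frac{\beta N(2l-l^2)}{2+l^2N(N-1)}\Big)|\epsilon_k|^2. \tag{8}$$
For $l=1/N$ the factor is at most $1-\beta/2\le e^{-\beta/2}$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that an atlas satisfies (C1)–(C3). Then observer (7) guarantees every rate smaller than
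$$\frac1{2N}\min\Big\{\log\frac1\kappa,\ \frac{\beta}{4H^2r^2}\Big\}. \tag{9}$$
If no chart contains $N$ consecutive directions of an admissible motion, the second entry of the minimum can be omitted. □

*Proof of Theorem 1:* Write $E_k=\exp((\epsilon_k)_\times)$. We have $E_kp_k\times p_k=-P_{p_k}\epsilon_k+O(|\epsilon_k|^2)$ and $L_kp_k=0$. Hence
$$\epsilon_{k+1}=(I-L_k)\epsilon_k+O(|\epsilon_k|^2). \tag{10}$$
The remainder is uniform over motions and times because the atlas is finite. We first study the linear part, using $\mathcal L_k=\epsilon_k^\top Q_{\sigma_k}\epsilon_k$.

For the current chart, put $S=Q_\sigma^{1/2}$, $\tilde\epsilon=S\epsilon$ and $\tilde p=Sp/|Sp|$. The update becomes $\tilde\epsilon\mapsto(I-l_kP_{\tilde p_k})\tilde\epsilon$, which does not increase $|\tilde\epsilon|$. At a switch the new error is parallel to $p_k$, so (C2) gives $\mathcal L_{k+1}\le\kappa\mathcal L_k$. Thus $\mathcal L_k$ never increases, and a window containing a switch multiplies it by at most $\kappa$.

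Now consider a window without a switch, and let $W=N^{-1}\sum_i\tilde p_i\tilde p_i^\top$. By (C3), the two smallest singular values of $S$ have product at least $1/r$, and $|Sp_i|^2\le H$. Therefore
$$1-\operatorname{tr}W^2=\frac1{N^2}\sum_{i,j}|\tilde p_i\times\tilde p_j|^2
\ge\frac1{H^2r^2N^2}\sum_{i,j}|p_i\times p_j|^2\ge\frac{\beta}{H^2r^2}.$$
The last step evaluates (3) on each $p_j$. Since $1-\operatorname{tr}W^2\le2(1-\lambda_{\max}(W))$, the directions $\tilde p_i$ satisfy (3) on this window with level $\beta/(2H^2r^2)$. By (8), the window multiplies $\mathcal L_k$ by at most $\exp(-\beta/(4H^2r^2))$.

Let $\lambda_*$ be the asserted bound. Restoring the remainder in (10) gives
$$\sqrt{\mathcal L_{k+N}}\le e^{-\lambda_*N}\sqrt{\mathcal L_k}+O(\mathcal L_k)$$
uniformly, since the charts do not depend on the error. For $0<\lambda<\lambda_*$ and sufficiently small $\mathcal L_k$, the right side is at most $e^{-\lambda N}\sqrt{\mathcal L_k}$. Iteration and equivalence of the finitely many norms give (6). ∎

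## V. Fundamental performance limits

The next theorem shows that these observers, together with that of [1], are optimal up to constant factors.

**Theorem 2.** Consider observers (4)–(5) for system (1) under Assumptions 1 and 2, where $20\sqrt\beta\le\omega\le\pi/2$. There are absolute constants $c_0,C_0>0$ such that
$$c_0\frac{\psi_M}N\le\Lambda_M\le C_0\frac{\psi_M}N,\qquad
\psi_M=\begin{cases}\beta,&M=1,2,\\ \log(1+M\beta/\omega^2),&M\ge3.\end{cases} \tag{11}$$
Moreover, with $B=\lfloor N/2\rfloor$,
$$\frac\beta{4N}\le\Lambda_1\le\Lambda_2\le-\frac1B\log\Big(1-\frac{N\beta}B\Big). \tag{12}$$
For $N=2$, the exact value is $\Lambda_1=\Lambda_2=-\log(1-2\beta)$. □

*Proof of Theorem 2:* We first show that the rates are achieved. We then bound all observers by following convex hulls of reachable errors, a standard device for switched linear systems [14]. Here the hulls must be kept separately for each mode.

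*Step 1: achievable rates.* Inequality (8) with $l=1/N$, and the last paragraph of the preceding proof, give $\Lambda_1\ge\beta/(4N)$.

For $N=2$, condition (3) says that $|p_k^\top p_{k+1}|\le1-2\beta$. With $l=1$, the linearised transition over $j$ steps is a product of the projections $p_kp_k^\top$ and has norm at most $(1-2\beta)^{j-1}$. The same perturbation argument over long windows gives $\Lambda_1\ge-\log(1-2\beta)$.

Appendix A proves the lower bound in (11) for $M\ge1600$. Appendix B shows that $\Lambda_3$ is at least an absolute multiple of $\beta/(\omega^2N)$. This covers $3\le M<1600$, where $\psi_M\le1600\beta/\omega^2$.

*Step 2: a rule obeyed by every observer.* Define $\theta\in(0,\pi/2)$ by $1-\cos\theta=N\beta/B$. Since $N/B\le3$, inequality (2) gives
$$\theta^2\le3\pi^2\beta/4,\qquad 7\theta\le\omega. \tag{13}$$
A *word* is a sequence $\mathbf q=(q_1,\dots,q_j)$ of unit vectors with $\theta\le d(q_i,q_{i+1})\le\omega$. Extend it to an infinite sequence of this kind, hold each direction for $B$ samples, and take $R_k=\Delta_k=I$.

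This motion is admissible. Indeed, every window contains $B$ disjoint pairs of times $(i,i+B)$. Each pair contributes at least $(1-\cos\theta)I$ to the sum in (3), because $P_p+P_q\succeq(1-|p^\top q|)I$.

Fix an observer that guarantees the rate $\lambda$. By (5), its error map at time $k$ fixes every rotation about $p_k$. Its derivative at the identity therefore fixes the vector $p_k$. Let $\Phi(\mathbf q)$ be the product of these derivatives over the $jB$ samples of a word. Letting $E_0\to I$ in (6) gives $\|\Phi(\mathbf q)\|\le\Gamma e^{-\lambda jB}$.

Let $K_j(q,m)$ be the closed convex hull of all $\Phi(\mathbf q)x$, where $|x|\le1$ and the word $\mathbf q$ has length $j$, ends with $q$, and leaves the observer in mode $m$. This set is symmetric about the origin. We say that *level $t>0$ is attained at $q$ in stage $j$ with mode $m$* if $tq\in K_j(q,m)$. Smaller levels are then attained too. Level $1$ is attained at every direction in stage $1$, and every level attained in stage $j$ satisfies
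$$t\le\Gamma e^{-\lambda jB}. \tag{14}$$

> **Hull rule.** Suppose that levels $t_q$ are attained in stage $j$, with a common mode, at a nonempty family of directions $q$ satisfying $\theta\le d(p,q)\le\omega$. If $tp$ lies in the closed convex hull of the vectors $\pm t_qq$, then level $t$ is attained at $p$ in stage $j+1$.

To see this, append $p$ to any of the words involved. During the new block the observer sees the same times, initial mode and measurements in every case. It therefore applies one matrix $A$, with $Ap=p$, and ends in one mode $m'$. The preimage of $K_{j+1}(p,m')$ under $A$ is closed, convex and symmetric, and contains every $t_qq$. It thus contains $tp$, and $A(tp)=tp$.

*Step 3: two modes.* Let $M=2$, and suppose that level $t$ is attained at every direction in stage $j$. Fix $p$. Colour each unit vector $u\perp p$ by a mode with which level $t$ is attained at $p\cos\theta+u\sin\theta$.

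The closure of one colour class contains an antipodal pair. This is the Lusternik–Schnirelmann theorem for the circle [15]. Indeed, if both closures are nonempty, connectedness gives a common point $u$, and $-u$ belongs to one of them. If one is empty, the claim is immediate.

The midpoint of the two vectors $t(p\cos\theta\pm u\sin\theta)$ is $(t\cos\theta)p$. By the hull rule, level $t\cos\theta$ is attained at every $p$ in stage $j+1$. Induction and (14) give $\lambda\le-B^{-1}\log\cos\theta$. This completes the proof for $M\le2$.

*Step 4: any number of modes.* Choose a maximal $7\theta$-separated set in a ball of radius $\omega/14$, and let $n\ge1$ be its size. The balls of radius $7\theta$ about its points cover that ball. Hence (2) and (13) give
$$n\ge c_1\omega^2/\beta \tag{15}$$
for an absolute constant $c_1\in(0,1)$. Centre a great-circle arc $J_i$ of length $6\theta$ at each chosen point. Points on different arcs are at distance at least $\theta$ and at most $\omega/7+6\theta\le\omega$.

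At each stage we maintain sets $S_i\subset J_i$ and levels $t_i$ attained at every point of $S_i$. Define the *mass* $\mu_i=t_i|S_i|$, where $|\cdot|$ is outer arc-length measure. Using outer measure avoids any measurability assumption on the observer. Initially $S_i=J_i$ and $t_i=1$. The construction below keeps all masses positive.

Partition $S_i$ into sets $S_{i,m}$ by choosing an attaining mode for each point. Let $\mathcal H_{i,m}$ be the closed convex hull of $0$ and all vectors $\pm t_{i'}q'$ with $i'\ne i$ and $q'\in S_{i',m}$. For $q\in S_{i,m}$, let $\delta(q)$ be the least $\delta\in[0,1]$ for which $(1-\delta)t_iq\in\mathcal H_{i,m}$. Put
$$\delta_{i,m}=\sup_{q\in S_{i,m}}\delta(q),\qquad D_i=\sum_m\delta_{i,m},$$
where an empty supremum is zero. Appendix C proves that $\sum_i\delta_{i,m}\le8$ for each mode. Consequently,
$$\sum_iD_i\le8M. \tag{16}$$

We claim that the sets and levels of the next stage can be chosen so that
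$$\mu_i'\ge\frac{\mu_i}{1+16D_i}. \tag{17}$$
The hull rule shows that level $(1-\delta(q))t_i$, if positive, is attained at $q$ in the next stage. There are three cases.

(a) If $D_i\le1/2$, keep $S_i$ and use the level $(1-D_i)t_i\ge t_i/(1+2D_i)$.

(b) Suppose that $D_i>1/2$ and that $\{q\in S_i:\delta(q)\le1/2\}$ has outer length at least $|S_i|/4$. Keep this subset and use level $t_i/2$. Then $\mu_i'\ge\mu_i/8\ge\mu_i/(16D_i)$.

(c) Otherwise, the points with $\delta(q)>1/2$ have outer length greater than $3|S_i|/4$ and belong to fewer than $2D_i$ modes. Some $S_{i,m}$ therefore contains two points $q_1,q_2$ at distance $s>3|S_i|/(8D_i)$. Let $S_i'$ consist of the points of $J_i$ at distance at least $\theta$ from both. Then $|S_i'|\ge2\theta$. If $\varphi_1,\varphi_2,\varphi$ are the angular coordinates of $q_1,q_2$ and $p\in S_i'$ along the arc, then
$$\sin(\varphi_2-\varphi_1)\,p=\sin(\varphi_2-\varphi)\,q_1+\sin(\varphi-\varphi_1)\,q_2.$$
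Since $s\le6\theta\le\omega\le\pi/2$, the hull rule gives throughout $S_i'$ the level
$$\frac{t_i\sin s}{2\sin6\theta}\ge\frac{t_is}{12\theta}.$$
Hence $\mu_i'\ge t_is/6\ge\mu_i/(16D_i)$. This proves (17).

By (16), (17) and the arithmetic–geometric mean inequality, each stage divides the geometric mean of the masses by at most $1+128M/n$. The initial masses equal $6\theta$, and always $|S_i|\le6\theta$. Some level in stage $j$ is therefore at least $(1+128M/n)^{-(j-1)}$. Comparison with (14) as $j\to\infty$ yields
$$\lambda\le\frac1B\log\Big(1+\frac{128M}n\Big)\le\frac{384}{c_1N}\log\Big(1+\frac{M\beta}{\omega^2}\Big).$$
The last step uses (15) and $\log(1+ax)\le a\log(1+x)$ for $a\ge1$ and $x\ge0$. ∎

For even $N$, the right side of (12) is $(4+O(\beta))\beta/N$. No observer with two modes can therefore improve the exponent $\beta/(4N)$ obtained from [1] by more than a factor $16+O(\beta)$.

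**Remark 1.** The slow motions in the proof may depend on the observer and the time horizon, as the uniform guarantee (6) permits. They keep the camera attitude constant. If the error and mode dynamics depend on the motion only through $p_k$, as in (7), the same directions are slow for every attitude trajectory.

## VI. Motion on level ground

The threshold at three modes comes from the connected circle used in Step 3. If all directions are horizontal, that circle reduces to two points, and the threshold drops to two modes. We verify this for $20\sqrt\beta\le\omega\le\pi/10$.

With one mode, Step 3 applies to the two horizontal choices of $u$. The upper bound in (12) therefore still holds.

With two modes, place $\nu=2\lfloor\pi/(10\omega)\rfloor$ equally spaced centres $c$ on the circle of horizontal lines, and colour them alternately. Their spacing $r=\pi/\nu$ lies in $[5\omega,10\omega]$. Let $U_c$ contain the horizontal directions within $3r/4$ of $c$, and put $Q_c=I+r^{-2}P_c$.

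Charts of equal colour are at least $r/2>2\omega$ apart. A direction that has just left a chart lies within $r/4$ of a neighbouring centre, so the ratio in (C2) is at most
$$\frac{17/16}{1+9/(4\pi^2)}<\frac78.$$
Condition (C3) holds with $H=25/16$. The proof of Theorem 1, restricted to horizontal directions, now guarantees the rate $\beta/(2000\,\omega^2N)$. On level ground, one bit thus improves the best rate by a factor of order at least $\omega^{-2}$.

## VII. Conclusion

For the observers (4)–(5) and $20\sqrt\beta\le\omega\le\pi/2$, we have determined the best uniform local convergence rate up to absolute constants. Without a turn bound, no fixed number of modes improves the order $\beta/N$ of [1] as $\beta\to0$. With a turn bound of order $\sqrt\beta$ in this range, three modes reach order $1/N$ and two do not.

The constants for $M\ge3$ are far from optimised. In particular, the three-mode atlas establishes the threshold and is not intended as a practical tuning. The overshoot and the neighbourhood in (6) depend on the design parameters. Measurement noise, randomised observers, modes that read the estimate, and the range $\omega<20\sqrt\beta$ are not treated here.

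## Appendix A

*An atlas for $M\ge1600$:* Put $r=10\omega/\sqrt M\le\omega/4$ and $b=\max\{4r,\sqrt\beta\}\le\omega$. Choose a maximal $r$-separated set of centres $c$, and define
$$U_c=\{p:d(p,c)<b\},\qquad Q_c=I+r^{-2}P_c.$$
These charts cover all directions, and (C3) holds with $H=1+b^2/r^2$.

For (C1), it suffices to give different colours to centres within $4\omega$ of each other. The open balls of radius $r/2$ about the centres are disjoint. By (2), the number of centres within $4\omega$ of a given centre, itself included, is at most
$$\frac{(33\omega/8)^2/2}{r^2/\pi^2}<\frac{100\omega^2}{r^2}=M.$$
Greedy colouring therefore uses at most $M$ colours.

Outside $U_c$ we have $p^\top Q_cp\ge4b^2/(\pi^2r^2)$, whereas the centre $c'$ nearest to $p$ gives $p^\top Q_{c'}p\le2$. Thus (C2) holds with $\kappa=5r^2/b^2\le5/16$.

Let $\xi=M\beta/\omega^2=100\beta/r^2$. If $\xi\le1600$, then $b=4r$ and $H=17$, so (9) is an absolute multiple of $\xi/N$.

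If $\xi>1600$, then $b=\sqrt\beta$ and $c^\top P_pc<\beta$ on $U_c$. By (3), no chart contains a whole window, and Theorem 1 gives $\Lambda_M\ge\log(\xi/500)/(2N)$. In both cases, $\Lambda_M$ is at least an absolute multiple of $\log(1+\xi)/N$.

## Appendix B

*An atlas with three colours:* If $\omega>10^{-6}$, the required bound already follows from $\Lambda_3\ge\beta/(4N)$. Assume that $\omega\le10^{-6}$. We colour neighbourhoods of the vertices, edges and faces of a grid by their dimension, a classical construction in dimension theory (compare [16]).

Let $\nu=\lfloor10^{-6}/\omega\rfloor$ and $r=3/\nu$, so that $3\cdot10^6\omega\le r\le6\cdot10^6\omega$. Divide the surface of $[-1,1]^3$ into squares of side $1/\nu$. Project the grid radially to the sphere and identify antipodal cells. Let $X_j$ be the union of its closed cells of dimension $j$.

For points $x,x'$ on the cube surface, with projections $p,p'$,
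$$\angle(p,p')\le\tfrac\pi2|x-x'|\le3|x-x'|_\infty,\qquad
|x-x'|_\infty\le\frac{2|p-p'|_\infty}{|p|_\infty}\le4\angle(p,p').$$
Hence every cell has diameter at most $r$. We also have the following property.

> **(G)** If $p$ is within $s<r/24$ of two distinct cells of dimension $j$, then $j\ge1$ and $d(p,X_{j-1})\le12s$.

Indeed, the corresponding cube point is within $4s<1/(2\nu)$ of two distinct cube cells in the maximum norm. Each cell is a product of grid points and grid intervals. In every coordinate the two factors must meet, and the point is within $4s$ of their intersection. The cells therefore meet in a cell of lower dimension, whose projection is within $12s$ of $p$.

Set
$$(w_0,w_1,w_2)=(3480\omega,\,24\omega,\,0),\qquad(a_0,a_1,a_2)=(1,8,22).$$
With $s_j=12w_j+2\omega$, we have $s_j<r/24$ for all $j$, and $w_{j-1}=12s_j$ for $j=1,2$. For a cell $\sigma$ of dimension $j$, choose $c_\sigma\in\sigma$, and let $\Pi_\sigma$ be the orthogonal projection onto $(\operatorname{span}\sigma)^\perp$. Give the cell colour $j+1$ and define
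$$U_\sigma=\{p:\ d(p,\sigma)\le12w_j,\ \ d(p,X_i)>w_i\text{ for all }i<j\},$$
$$Q_\sigma=a_jI+r^{-2}P_{c_\sigma}+w_j^{-2}\Pi_\sigma,$$
omitting the last term for $j=2$. On $U_\sigma$ we have $d(p,c_\sigma)\le25r/24$. Thus (C3) holds with $H=22+2+144=168$.

For any direction $p$, let $j(p)$ be the least $j$ with $d(p,X_j)\le w_j$. Choose a cell $\sigma(p)$ of that dimension within $w_{j(p)}$ of $p$. Then $p\in U_{\sigma(p)}$, so the charts cover all directions, and
$$p^\top Q_{\sigma(p)}p\le a_{j(p)}+3\le25. \tag{18}$$

If (C1) failed for two cells of dimension $j$, a point of one chart would be within $s_j$ of both cells. By (G), we would have $j\ge1$ and the point would be within $w_{j-1}$ of $X_{j-1}$. This contradicts the definition of its chart.

We prove (C2) with $\sigma'=\sigma(p)$ and $\kappa=1/2$. Let $p\notin U_\sigma$ be within $\omega$ of a point of $U_\sigma$, and let $j=\dim\sigma$. If $j(p)<j$, the claim follows from (18), because $a_{j(p)}+3\le a_j/2$.

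Otherwise $d(p,X_i)>w_i$ for all $i<j$, and so
$$12w_j<d(p,\sigma)\le12w_j+\omega.$$
For $j\ge1$, this distance is less than $w_{j-1}<d(p,X_{j-1})$. A nearest point of $\sigma$ must then lie in its relative interior. This is impossible for a face, since $p\notin\sigma$. For an edge it gives $|\Pi_\sigma p|=\sin d(p,\sigma)$, an identity that also holds for a vertex. Hence $p^\top Q_\sigma p\ge(24/\pi)^2>50$, and (18) proves (C2).

Since $r\le6\cdot10^6\omega$ and $\beta\le\omega^2$, Theorem 1 bounds $\Lambda_3$ below by an absolute multiple of $\beta/(\omega^2N)$.

## Appendix C

*Proof of (16):* Let $x_1,\dots,x_n\in\mathbb R^3$ be nonzero. Let $\delta_i\in[0,1]$ be least such that
$$(1-\delta_i)x_i\in\operatorname{conv}\{0,\pm x_j:j\ne i\}.$$
We show that $\sum_i\delta_i\le8$. The argument adapts Dudley's device of adding a supporting normal to a boundary point [17].

Choose among the $x_i$ a basis of their span with maximal absolute determinant, as in Auerbach's construction. Use it as the standard basis, which does not change the $\delta_i$. By Cramer's rule, all coordinates of all $x_i$ lie in $[-1,1]$.

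For each $i$ with $\delta_i>0$, fix $0<\eta_i<\delta_i$. Separation in the span gives a vector $f_i$ with
$$f_i^\top x_i=1,\qquad |f_i^\top x_j|\le1-\eta_i\quad(j\ne i).$$
Evaluating $f_i$ on the basis shows that its coordinates also lie in $[-1,1]$. Pad with zeros if the span has dimension less than three. Then $v_i=x_i+f_i$ satisfies $0<|v_i|^2\le8$. Put $u_i=v_i/|v_i|$.

For $i\ne j$, take $s=1/|v_i|$ and $t=\pm1/|v_j|$. The inequality $|a+b|^2\ge4a^\top b$ gives
$$\begin{aligned}|u_i\mp u_j|^2&\ge4(sx_i-tx_j)^\top(sf_i-tf_j)\\
&\ge4\big(s^2+t^2-|st|(2-\eta_i-\eta_j)\big)\\
&\ge\frac{\eta_i+\eta_j}2\ \ge\ \Big(\frac{\sqrt{\eta_i}+\sqrt{\eta_j}}2\Big)^2.\end{aligned}$$
The open Euclidean balls of radii $\sqrt{\eta_i}/2$ about the points $\pm u_i$ are therefore disjoint. Each cuts area $\pi\eta_i/4$ from the unit sphere. Hence $\sum_i\eta_i\le8$, and letting $\eta_i\uparrow\delta_i$ proves the claim.

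Now fix a mode $m$ in Step 4. Choose one $q_i$ from each nonempty $S_{i,m}$, and put $x_i=t_iq_i$. The hull defining $\delta_i$ lies in $\mathcal H_{i,m}$, so $\delta(q_i)\le\delta_i$ and $\sum_i\delta(q_i)\le8$. Taking suprema over the independent choices of $q_i$ gives $\sum_i\delta_{i,m}\le8$. Summing over $m$ proves (16).

## References

[1] A. Khosravian, T.-J. Chin, I. Reid and R. Mahony, "A discrete-time attitude observer on SO(3) for vision and GPS fusion," arXiv:1704.00888, 2017.

[2] R. Mahony, T. Hamel and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, no. 5, 2008.

[3] J. Trumpf, R. Mahony, T. Hamel and C. Lageman, "Analysis of non-linear attitude observers for time-varying reference measurements," *IEEE Trans. Autom. Control*, vol. 57, no. 11, 2012.

[4] A. Barrau and S. Bonnabel, "Intrinsic filtering on Lie groups with applications to attitude estimation," *IEEE Trans. Autom. Control*, vol. 60, no. 2, 2015.

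[5] B. Yi, L. Wang and I. R. Manchester, "Attitude estimation from vector measurements: Necessary and sufficient conditions and convergent observer design," arXiv:2206.13058, 2022.

[6] A. Melis, T. Bouazza, H. Alnahhal, S. Benahmed, S. Berkane and T. Hamel, "Scalar-measurement attitude estimation on SO(3) with bias compensation," arXiv:2603.02478, 2026.

[7] A. Melis, S. Berkane, R. Mahony and T. Hamel, "Complementary filtering on SO(3) for attitude estimation with scalar measurements," arXiv:2604.08099, 2026.

[8] Y. Chitour, P. Mason and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[9] R. Yu and J. Diakonikolas, "Tight convergence bounds for the classical Kaczmarz method," arXiv:2609.32034, 2026.

[10] V. Sharan, A. Sidford and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," arXiv:1904.08544, 2019.

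[11] T. Berg, O. Ordentlich and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[12] A. S. Morse, D. Q. Mayne and G. C. Goodwin, "Applications of hysteresis switching in parameter adaptive control," *IEEE Trans. Autom. Control*, vol. 37, no. 9, 1992.

[13] M. S. Branicky, "Multiple Lyapunov functions and other analysis tools for switched and hybrid systems," *IEEE Trans. Autom. Control*, vol. 43, no. 4, 1998.

[14] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[15] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[16] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, 1965.

[17] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.
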